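# Defense of Many Assets Using a Team of Turrets Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

*Abstract*—Several stationary agents with bounded turn rates (Turrets) guard finitely many assets against one mobile agent (Attacker) in the plane, with no obstacles and full information. When the numbers of Turrets and assets are part of the input, deciding the winner is shown to be EXPTIME-hard, so no polynomial-time solution exists. This holds with unary data, nearly equal turn rates, and any prescribed angular rate advantage for the Turrets. A matching algorithm shows that the problem is EXPTIME-complete when a tolerance is supplied with the input. With one faster mobile agent (Defender) starting at a constant distance, the problem is still PSPACE-hard. Finally, there are games with $N$ Turrets which the Attacker wins, but in which it can be forced to cross a fixed line $2^{\Omega(N)}$ times.

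## I. INTRODUCTION

Point defense usually involves several weapons protecting several assets. The Hamilton-Jacobi-Isaacs equation for such a team has too many states to be solved numerically. Much of the literature therefore follows the geometric method of Isaacs [1], in which the Attacker's dominance regions w.r.t. the individual defensive agents are intersected.

For faster mobile Defenders in the open plane this method is exact. Each Defender can confine the Attacker to any neighborhood of the initial Apollonius disk [2]. The team wins precisely when the target and the dominance regions have no common point, even for a nonconvex target [3, Lemma 2]. For point assets, the winner is found by comparing each asset with each Defender.

Von Moll, Maity, Pachter, Shishika, and Dorothy [4] brought the method to a heterogeneous team of one Turret and one Defender guarding a disk. A Turret generates two dominance regions, one for each turning direction, and their solution selects the better direction. Ties form a Dispersal Surface, which they argue the Attacker cannot exploit. It is natural to ask whether large teams containing Turrets have a comparable solution. This paper shows that, with many assets, they have no polynomial-time solution of any kind.

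Other pursuit games are known to be hard. Reif and Tate [5] proved (weak) EXPTIME-hardness among polyhedral obstacles in three dimensions, and Kinnersley [6] proved that Cops and Robbers on graphs is EXPTIME-complete. Abel et al. [7] proved PSPACE-hardness for an escape game with many escapers and pursuers confined to prescribed domains. Closest to the present model, Viglietta [8] proved that clearing part of a polygon of an unseen, arbitrarily fast intruder using searchlights is PSPACE-complete. These reductions rely on walls or restricted domains, which are absent here. Two ideas are borrowed from this literature: the AND and OR vertices of constraint logic [9], and the representation of edge directions by rotating beams [8].

The contributions are as follows: 1) the game with many Turrets, many point assets, and one Attacker is EXPTIME-hard, and its tolerance version is EXPTIME-complete; 2) PSPACE-hardness persists when a faster Defender starts at a constant distance; 3) straight-line attacks and constant turning directions can both fail, the former by an exponential number of turns. The mechanism is the choice of direction identified in [4]. Two nearly opposite assets keep each Turret looking away from the Attacker, where it stores one bit. By flying small laps, the Attacker forces the team to carry out a computation on these bits.

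Section II states the model. Section III introduces a discrete game and encodes it in a graph. Section IV realizes the graph with Turrets and assets. Section V derives both sides' strategies and the main theorems, and Section VI concludes. The algorithm is in the Appendix.

## II. SCENARIO FORMULATION

The Attacker's position is $A\in\mathbb R^2$. Turret $i$ is located at $T_i$ and has look angle $\theta_i$. The kinematics are

$$\|\dot A\|\le 1,\qquad |\dot\theta_i|\le\omega_i,\qquad i=1,\dots,N, \tag{1}$$

with $\omega_i>1$. The target is a finite union of closed disks. As in [4], it contains the unit disk about each Turret, so every Turret has angular rate advantage outside the target. The remaining disks are the *assets* and may be points.

Capture occurs when some $\theta_i$ equals the bearing of $A$ from $T_i$ modulo $2\pi$. A Defender, if present, has maximum speed $\mu>1$ and captures by collision. The initial state is not a capture state. The Attacker wins a play if it reaches the target strictly before capture, and the team wins every other play.

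A *strategy* specifies a sampling period and, at each sampling time, selects the control for the next period from the state history. Any two such strategies generate a unique play. A side *wins the game* if it has a strategy which wins against every admissible opposing control. At most one side can do so.

The *tolerance problem* takes as input a game without Defenders and a number $\epsilon\in(0,1/3]$ with $\omega_i\ge1+\epsilon$ for all $i$. All data are rational, with numerators and denominators in unary. It is promised that one of the following holds, and the task is to decide which:

- **(A)** The Attacker wins even if its maximum speed is reduced to $1-\epsilon$.
- **(T)** The team wins even if every target radius is increased by $\epsilon$.

In either case the same side wins the original game.

## III. AUXILIARY GAME

### A. A Game on Words

Let two Boolean circuits define, for $j=1,2$, the relation "$X'$ is a $j$-successor of $X$" on words in $\{0,1\}^n$. It is required that *every word is a $j$-successor of $0^n$* for both $j$. An initial word $X_0$ is given.

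Let $\mathcal S_0=\{0,1\}^n$, and let $\mathcal S_{r+1}$ be the set of words having, for each $j$, a $j$-successor in $\mathcal S_r$. These sets decrease to $\mathcal S_\infty=\mathcal S_{2^n}$, which contains $0^n$. If one player repeatedly names $j$ and the other must supply a $j$-successor, then $\mathcal S_r$ is the set from which the latter survives $r$ rounds.

**Lemma 1.** *Deciding whether $X_0\notin\mathcal S_\infty$ is EXPTIME-hard. It is PSPACE-hard when an integer $r$ is given in unary with the promise that $X_0\in\mathcal S_\infty$ or $X_0\notin\mathcal S_r$.*

*Proof.* Alternating polynomial space equals EXPTIME, and alternating polynomial time equals PSPACE [10]. Take such a machine which halts on every branch and has two moves from each nonhalting configuration. Encode its configurations by nonzero words of polynomial length.

At an existential configuration, the only $j$-successor is the result of move $j$. At a universal configuration, both results are $j$-successors for both $j$. Accepting configurations have no successors. Every other nonzero word has itself as its only $j$-successor. These relations have circuits of polynomial size.

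By induction on the computation tree, the initial configuration lies in $\mathcal S_\infty$ if the machine rejects. It lies outside $\mathcal S_r$ if the machine accepts and every branch has fewer than $r$ moves. ∎

### B. Formulas and Half-Planes

Introduce four $n$-bit registers $P,Q,\hat P,\hat Q$, and let $\oplus$ denote bitwise addition modulo 2. Consider the conditions

- **(L)** $\hat P\oplus Q$ is a 1-successor, and $P\oplus\hat Q$ is a 2-successor, of $P\oplus Q$;
- **(R)** $\hat P=P$ and $\hat Q=Q$.

Condition (L) is encoded by a formula $\Phi_L$ with its own *left variables*, namely a copy of each register bit and the intermediate values of the circuits. Its *copy clauses* equate each register bit with its copy. Its *internal clauses* involve only left variables, and can be satisfied exactly when the copies obey (L). Define $\Phi_R$ and the *right variables* in the same way from (R). By repeating literals, every clause is given exactly three.

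Each variable $z$ and clause $C$ receives an affine function, $g_z$ or $g_C$, of a point $(a,h)\in\mathbb R^2$:

$$\begin{aligned}
g_P&=2-h, & g_{\hat P}&=h-4, & g_L&=-a-3,\\
g_Q&=2+h, & g_{\hat Q}&=-h-4, & g_R&=a-3.
\end{aligned} \tag{2}$$

A register bit uses the function of its register. The left variables and all clauses of $\Phi_L$ use $g_L$, and similarly on the right. The point $(a,h)$ will be the Attacker's rescaled position. A variable will be frozen where $g_z\ge1$, and a clause will impose no restriction where $g_C\le-1$.

### C. The Graph

Fix a small constant $\delta>0$ with $1/\delta$ an integer. All constants in the $O(\cdot)$ error terms below are absolute, and $\delta$ is taken small relative to them.

Each clause becomes a *clause vertex* with sign $+$. Each variable becomes an even cycle of length at least four, with alternating signs on its vertices. The two cyclic orientations represent true and false.

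For each occurrence of $z$ in a clause $C$, a separate $+$ vertex of the cycle of $z$, called a *tap*, is joined to the vertex of $C$ by a path of $2\delta^{-2}$ edges, called a *chain*. Signs alternate along chains, so every edge has a $+$ end and a $-$ end. The *key edge* of a tap is the cycle edge which points into it exactly when that literal is true.

Every edge $w$ receives an affine function $g_w$. On the cycle of $z$ it is $g_z$. On a chain with $g_z=g_C$ it is this common function. Otherwise the gradients of $g_z$ and $g_C$ are perpendicular, and

$$g_w=g_z\cos\xi+g_C\sin\xi, \tag{3}$$

where $\xi$ increases in equal steps from $0$ on the first edge to $\pi/2$ on the last. In both cases, $g_w\ge1$ along the chain wherever $g_z,g_C\ge1$, and $g_w\le-1$ wherever $g_z,g_C\le-1$.

With $\mathbf e(\psi)=(\cos\psi,\sin\psi)$, each edge function has the form

$$g_w=\mathbf e(\chi_w)\cdot(a,h)-c_w,\qquad |c_w|\le5. \tag{4}$$

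The angles $\chi_w$ of edges sharing a vertex differ by $O(\delta^2)$ modulo $2\pi$.

Certain sets of edge ends are called *gates*, and the ends in a gate are its *owners*. A tap has two gates: one owned by the ends of its two cycle edges, and one owned by the ends of its key edge and chain edge. Every other vertex has one gate, owned by all the ends there.

An assignment of the variables orients the graph. Each cycle is oriented by its variable's value. A chain points toward its clause if its literal is true, and toward its tap otherwise. By inspection, *every gate has an owner whose edge points into the vertex, except for the gates of unsatisfied clauses.*

## IV. CAPTURE GEOMETRIES

Each edge will become a Turret and each gate an asset. All assets will be points of the disk $\mathcal B=\{\|\mathbf p\|\le2\}$, and all Turrets will be at distance greater than 2 from $\mathcal B$.

### A. Lead Times and Margins

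For one Turret, let $\phi(\mathbf p)$ be a continuous branch of the bearing on $\mathcal B$, with $\theta<\phi(A)<\theta+2\pi$ initially. Use $\sigma=+$ for counterclockwise and $\sigma=-$ for clockwise. Define the *lead times* and *margins*

$$\ell^+(\mathbf p)=\frac{\phi(\mathbf p)-\theta}{\omega},\qquad 
\ell^-(\mathbf p)=\frac{2\pi}{\omega}-\ell^+(\mathbf p),\qquad 
M^\sigma(\mathbf p)=\|A-\mathbf p\|-\ell^\sigma(\mathbf p). \tag{5}$$

The sets $\{M^\sigma\le0\}$ are the two dominance regions of [4]. While $A$ stays in $\mathcal B$, capture occurs exactly when some $\ell^\sigma(A)$ reaches zero. Each lead time is 1-Lipschitz in time and in $\mathbf p\in\mathcal B$.

**Lemma 2.** *Let $\mathbf q\in\mathcal B$, let $0<\epsilon\le1/3$, and suppose $A$ stays in $\mathcal B$.*

1) *While a Turret turns in direction $\sigma$ at full rate, $M^\sigma(\mathbf q)$ does not decrease.*
2) *If $\|A-\mathbf q\|\le\epsilon$ and some margin at $\mathbf q$ is at least $2\epsilon$, then capture has occurred.*
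3) *If $\|A-\mathbf q\|\le2$ and all margins at $\mathbf q$ are below $-3\epsilon$, then a straight run at any speed in $[1-\epsilon,1]$ reaches $\mathbf q$ without capture by a Turret.*

*Proof.* In 1), $\ell^\sigma(\mathbf q)$ decreases at unit rate. In 2), $\ell^\sigma(A)\le\ell^\sigma(\mathbf q)+\epsilon\le0$. In 3), let $s_0=\|A-\mathbf q\|$. Covering a distance $s\le s_0$ takes time at most $s+3\epsilon$. At that moment each lead time at $A$ exceeds $(s_0+3\epsilon)-(s+3\epsilon)-(s_0-s)=0$. ∎

### B. Edge Turrets

Let $K$ be an integer no smaller than the number of vertices, and set

$$\eta=\frac{\delta^5}{K^2},\qquad \zeta=\delta\eta,\qquad \epsilon=\delta\zeta,\qquad \beta=\sqrt{\frac{2\pi\eta}{\delta}}=\frac{\sqrt{2\pi}\,\delta^2}{K}. \tag{6}$$

Write $A=\eta\,(a,h)$. The functions $g$ are henceforth evaluated at this $(a,h)$.

Give each vertex the weight $k_v=1/2$, except that the neighbor of each clause vertex on its second chain has weight $5/2$. The weight $k_w\in\{1,3\}$ of an edge is the sum of its vertices' weights. A vertex $v$ with sign $\sigma$ and an incident edge $w$ is given a direction

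$$\psi_v=\chi_w+\sigma\left(\tfrac\pi2-2k_v\delta\right)+O(\delta^2). \tag{7}$$

This then holds for every edge at $v$. The error terms are chosen so that the $\psi_v$ and the four coordinate directions are pairwise at least $30\beta$ apart. A greedy choice works, since the excluded arcs have total length $O(K\beta)=O(\delta^2)$.

Near $v$, angles are written as $\psi_v+u\beta$. Each end at $v$ receives an interval $[u_1,u_2]$, and hence the chord of the unit circle joining the two corresponding points. Each gate becomes an asset on the unit circle, as follows.

| Vertex | Intervals of its ends | Gates at |
|---|---|---|
| Degree two | $[-4,0]$, $[0,4]$ | $u=0$ |
| Tap | other cycle edge $[-4,0]$, key edge $[0,4]$, chain $[4,8]$ | $u=0,4$ |
| Clause | first chain $[-4,0]$, second $[0,4]$, third $[0,6]$ | $u=0$ |

The owners of a gate are exactly the ends whose chords contain it.

Each end is also the sole owner of a further asset, its *anchor*, located at

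$$(1-\eta d)\,\mathbf e(\psi_v+u\beta),\qquad d=k_w(u-u_1)(u_2-u)-1. \tag{8}$$

Here $u$ is the midpoint of the interval, except that $u=5$ for $[0,6]$. Thus $d\in\{3,4,11\}$.

For an edge $w$, let $\mathbf e^\sigma=\mathbf e(\psi_v)$, where $v$ is its vertex of sign $\sigma$. By (7),

$$\mathbf e^++\mathbf e^-=2k_w\delta\,\mathbf e(\chi_w)+O(\delta^2). \tag{9}$$

The Turret of $w$ is placed at the intersection $T$ of the lines through its two chords. These lines have distance $1-O(\beta^2)$ from the origin and meet at an angle $2k_w\delta+O(\delta^2)$, so

$$\|T\|=\frac{1+O(\delta)}{k_w\delta}. \tag{10}$$

Seen from $T$, the $+$ and $-$ chords have bearings $\phi^+<\phi^-$. Define the turn rate and a rescaled look angle $y$ by

$$b=-k_w\zeta c_w,\qquad \omega=\frac{2\pi-(\phi^--\phi^+)}{2(1+b)},\qquad \theta=\phi^+-\omega(1+b-y). \tag{11}$$

Then $\omega=\pi+O(\delta)$, the control constraint is $|\dot y|\le1$, and

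$$\ell^\sigma(\mathbf p)=1+b-\sigma y-H^\sigma(\mathbf p),\qquad H^\sigma(\mathbf p)=\frac{\sigma(\phi^\sigma-\phi(\mathbf p))}{\omega}. \tag{12}$$

The two ends of an edge are thereby identified with the two turning directions of its Turret.

### C. Sentinel Turrets

Two further Turrets, the *sentinels*, will capture an Attacker which strays from the origin. For each $\mathbf e\in\{(1,0),(0,1)\}$, place a Turret at $-\mathbf e^\perp/(30\pi\eta)$, where $\perp$ is a counterclockwise quarter turn. Its turn rate is $\omega=\pi/(1+59\eta)$. Let $\omega y$ be its look angle, measured from the direction pointing away from the origin. With $\mathbf e^\pm=\pm\mathbf e$ and $b=0$, expanding the bearing gives

$$\ell^\sigma(\mathbf p)=1+59\eta-30\eta\,\mathbf e^\sigma\cdot\mathbf p-\sigma y+O(\eta^2),\qquad \mathbf p\in\mathcal B. \tag{13}$$

The two directions of a sentinel are also called ends. End $\sigma$ owns one anchor, at $(1+30\eta)\mathbf e^\sigma$.

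### D. Margins at the Assets

For each end of each Turret, define

$$\Delta^\sigma=\sigma y-\mathbf e^\sigma\cdot A-b,\qquad \bar\Delta=\tfrac12(\Delta^++\Delta^-). \tag{14}$$

The mean $\bar\Delta$ depends only on the Attacker's position.

**Lemma 3.** *Let $\|A\|\le200\eta$. For any look angles the following hold:*

1) *$\bar\Delta=-k_w\zeta g_w+O(\epsilon)$ for an edge $w$, and $\bar\Delta=0$ for a sentinel.*
2) *At a gate which it owns, an end has margin $\Delta^\sigma+O(\epsilon)$.*
3) *At its anchor, an end has margin $\Delta^\sigma+\eta+O(\zeta)$.*
4) *If $\|A\|\le10\eta$, an end has margin at most $\Delta^\sigma-3\eta+O(\zeta)$ at every asset which it does not own.*

*Proof.* Statement 1) follows from (4), (9), and (11).

Every asset has the form $\mathbf q=(1-\eta d)\mathbf e(\psi)$ with $-30\le d\le11$, and

$$\|A-\mathbf q\|=1-\eta d-\mathbf e(\psi)\cdot A+O(\eta^2). \tag{15}$$

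Consider first an end of an edge. By (12),

$$M^\sigma(\mathbf q)=\Delta^\sigma+H^\sigma(\mathbf q)-\eta d+(\mathbf e^\sigma-\mathbf e(\psi))\cdot A+O(\eta^2). \tag{16}$$

For assets at the end's own vertex, the inner product is $O(\beta\eta)=O(\epsilon)$. At an owned gate $H^\sigma=d=0$, which proves 2).

Let the end's chord have central direction $\psi_c$ and angular half-width $\alpha\le3\beta$. The signed distance of $\mathbf e(\psi)$ beyond the chord's line is $\cos(\psi-\psi_c)-\cos\alpha$. Since $H^\sigma$ is $O(\delta)$-Lipschitz on $\mathcal B$,

$$H^\sigma(\mathbf q)=\frac1\omega\sin^{-1}\frac{\cos(\psi-\psi_c)-\cos\alpha}{\|\mathbf e(\psi)-T\|}+O(\zeta). \tag{17}$$

For an asset at the same vertex with coordinate $u$, the numerator is $\frac12\beta^2(u-u_1)(u_2-u)+O(\beta^4)$. Using (6) and (10),

$$M^\sigma(\mathbf q)=\Delta^\sigma+\eta\big[k_w(u-u_1)(u_2-u)-d\big]+O(\zeta). \tag{18}$$

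At the end's anchor the bracket is 1, by (8). If $u$ lies outside the interval, the bracket is at most $-5$. The only unowned asset lying within an interval is the anchor at $u=2$ of a clause vertex, which lies within $[0,6]$. Its owner has weight 3 and the third chain's edge has weight 1, so the bracket is $8-11=-3$.

Every remaining asset is at an angle of at least $22\beta$ from $\psi_c$. The numerator in (17) is then at most $-200\beta^2$, so $H^\sigma(\mathbf q)\le-300\eta$. For $\|A\|\le10\eta$, the terms of (16) following $H^\sigma$ total at most $50\eta+O(\eta^2)$. This proves 3) and 4) for edges.

For a sentinel, (13) and (15) give

$$M^\sigma(\mathbf q)=\Delta^\sigma+\eta\big[30\,\mathbf e^\sigma\cdot\mathbf e(\psi)-59-d\big]+(\mathbf e^\sigma-\mathbf e(\psi))\cdot A+O(\eta^2). \tag{19}$$

At the end's anchor the bracket is 1. Every other asset has $d\ge0$ or $\mathbf e^\sigma\cdot\mathbf e(\psi)\le0$, so its bracket is at most $-29$. The last inner product is at most $20\eta$ when $\|A\|\le10\eta$. ∎

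### E. Reference Look Angles and Initial State

For a sentinel, define the reference value $y^*=\mathbf e^+\cdot A$. For an edge oriented toward its end $\sigma$, define it by

$$\sigma y^*=\max\left\{\tfrac12(\mathbf e^\sigma-\mathbf e^{-\sigma})\cdot A,\ \ \mathbf e^\sigma\cdot A+b+\tfrac\zeta2\right\}. \tag{20}$$

**Lemma 4.** *Each $y^*$ is a 1-Lipschitz function of $A$. If $\|A\|\le200\eta$ and $y=y^*$, then:*

1) *every end has $\Delta^\sigma=O(\zeta)$;*
2) *the end toward which an edge points has $\Delta^\sigma\ge\zeta/2$;*
3) *if $g_w\le-1$, both ends of $w$ have $\Delta^\sigma\ge\zeta/2$, and $y^*$ does not depend on the orientation of $w$.*

*Proof.* All the affine functions involved have gradients of norm at most 1. A sentinel has $\Delta^\pm=0$. For an edge, (20) says that $\Delta^\sigma=\max\{\bar\Delta,\zeta/2\}$. Lemma 3 gives $\bar\Delta=O(\zeta)$, which yields 1) and 2). If $g_w\le-1$, it gives $\bar\Delta>\zeta/2$, so $\Delta^+=\Delta^-=\bar\Delta$ for either orientation. ∎

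The Attacker starts at $(a,h)=(4,0)$. The initial assignment has $P=\hat P=X_0$ and $Q=\hat Q=0^n$, with right variables satisfying $\Phi_R$ and left variables equal to zero. Each Turret starts at the corresponding $y^*$.

Finally, round the Turret and asset positions, turn rates, and initial look angles to multiples of $\eta^2$, and redefine $y(t)=y(0)+(\theta(t)-\theta(0))/\omega$. Lead times and margins change by $O(\eta^2)$, so (13), (15), (19), and Lemmas 3 and 4 are unaffected. For fixed $\delta$, the game can be written in unary in time polynomial in $K$.

## V. FULL SOLUTION

This section solves the constructed game and draws the consequences for the general problem.

**Lemma 5.** *Let $X_0\in\mathcal S_r$, where $r\le\infty$, and let the target be enlarged by $\epsilon$. The team has a strategy which wins every play in which $A$ passes from $\{a\ge0\}$ to $\{a<0\}$ at most $r$ times.*

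*Proof.* The sampling period is $\epsilon$. Steps 1 and 2 apply while $\|A\|\le200\eta$, and Step 3 ends their use before this bound can fail.

*Step 1: the assignment.* The team is in mode R if $a\ge0$ at the latest sample, and in mode L otherwise. It maintains an assignment which satisfies the formula of the current mode and has

$$P\oplus Q,\quad \hat P\oplus Q,\quad P\oplus\hat Q\ \in\ \mathcal S_{r-m}, \tag{21}$$

where $m$ counts the switches to mode L. This holds initially.

At a switch, $|a|\le\delta^2$, and so $g_L,g_R\le-1$. The team retains $(\hat P,Q)$ if $h>3$, retains $(P,\hat Q)$ if $h<-3$, and retains $(P,Q)$ otherwise. By (2), the other two registers have $g\le-1$. They are reset as follows.

- On a switch to R, impose $\hat P=P$ and $\hat Q=Q$. All three words in (21) become the sum of the retained pair.
- On a switch to L retaining $(P,Q)$, choose $j$-successors $X_j$ of $P\oplus Q$ in the set now required by (21). Set $\hat P=X_1\oplus Q$ and $\hat Q=X_2\oplus P$.
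- On a switch to L retaining $(\hat P,Q)$, set $P=\hat Q=Q$. Then $P\oplus Q=P\oplus\hat Q=0^n$, so (L) and (21) hold. When retaining $(P,\hat Q)$, set $Q=\hat P=P$ instead.

The left or right variables are then chosen to satisfy the new formula. Every edge whose orientation changes has $g_w\le-1$, by the property following (3).

*Step 2: tracking.* By Lemma 4, each $y^*(t)$ is continuous across switches and hence 1-Lipschitz. Each Turret plays $y(t)=y^*(\max\{t-\epsilon,0\})$. This is an admissible strategy, and $|y-y^*|\le\epsilon$.

An unsatisfied clause belongs to the other mode and therefore has $g_C\le-1$. So do the three edges at its vertex. Every other gate has an owner whose edge points inward. By Lemmas 3 and 4, every gate has an owner with margin at least $\zeta/2-O(\epsilon)$. Every anchor's owner has margin at least $\eta-O(\zeta)$. Thus each asset has an owner with margin at least $2\epsilon$.

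*Step 3: capture.* Let $t_0$ be the first sampling time at which $\mathbf e^\sigma\cdot A\ge30\eta$ for an end of a sentinel. If there is none, $A$ stays near the origin forever and the team wins. Otherwise $\|A(t)\|\le43\eta$ for $t\le t_0$, and one such sentinel turns in direction $\sigma$ at full rate from $t_0$ onward.

By (19), its margins in that direction at *both* of its anchors are at least $\eta-O(\epsilon)$. By Lemma 2 they remain so. By (13), its lead times at $t_0$ are at most $1+90\eta$ throughout $\mathcal B$. Hence capture occurs by time $t_0+1+90\eta$, before $A$ can leave $\mathcal B$.

The other Turrets continue Steps 1 and 2 until the sampling time $t_1=t_0+110\eta$, up to which $\|A\|\le153\eta$. An enlarged asset can be reached before the capture deadline only if $\|A(t_1)-\mathbf q\|\le1-20\eta+\epsilon$. By (15), each owner of such an asset has

$$\mathbf e^\sigma\cdot A(t_1)\ge8\eta. \tag{22}$$

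Since $(\mathbf e^++\mathbf e^-)\cdot A(t_1)=O(\zeta)$, at most one end of each Turret satisfies (22). From $t_1$, each of these other Turrets turns at full rate in that direction, if there is one. Every reachable asset then retains a margin of at least $2\epsilon$, and the team wins by Lemma 2. ∎

**Lemma 6.** *If $X_0\notin\mathcal S_r$ for a finite $r$, the Attacker wins using any constant speed $\nu\in[1-\epsilon,1]$. It stays in $\mathcal B$ and needs time at most $27r\eta+2$.*

*Proof.* For $j=1,2$, let $h_1=5$, $h_2=-5$, and define *lap $j$* as the polygonal path

$$(4,0)\to(-4,0)\to(-4,h_j)\to(4,h_j)\to(4,0) \tag{23}$$

in the $(a,h)$ coordinates. A lap has length $26\eta$ and stays in $\|A\|\le10\eta$. The Attacker flies laps, selected below, with sampling period $\epsilon/\nu$, so the corners occur at sampling times.

If at a sampling time all margins at some asset are below $-3\epsilon$, the Attacker runs to that asset and wins by Lemma 2. Margins are 2-Lipschitz in time, so until then

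$$\text{every asset has some margin at least }-7\epsilon. \tag{24}$$

It suffices to show that, under (24), the Attacker is not captured and cannot complete $r$ suitably chosen laps.

*Step 1: the anchors hold every Turret in place.* Initially all $\Delta^\sigma$ are $O(\zeta)$. While they are all at most $2\eta$, Lemma 3 bounds every margin at an unowned asset by $-\eta+O(\zeta)$. The margins in (24) must therefore come from owners.

Applied to the anchors, this gives $\Delta^\sigma\ge-\eta-O(\zeta)$ for all ends. Since $\bar\Delta=O(\zeta)$, it follows that $\Delta^\sigma\le\eta+O(\zeta)$ for all ends. By continuity the bound $2\eta$ is never reached. In particular $y=O(\eta)$ and $\ell^\sigma(A)=1+O(\delta)$, so there is no capture.

*Step 2: the cycles store values.* Call an end *engaged* if $\Delta^\sigma\ge-\zeta/2$. By Step 1 and Lemma 3, every gate has an engaged owner. An edge with $g_w\ge1$ has $\bar\Delta<-\zeta/2$, and thus at most one engaged end.

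Suppose $g_z\ge1$. Each vertex of the cycle of $z$ needs an engaged cycle end, and each cycle edge supplies at most one. There are equally many vertices and edges, so the engaged ends are the heads of one of the two cyclic orientations. This defines a value of $z$.

On a time interval throughout which $g_z\ge1$, the times at which the two values occur form disjoint closed sets covering the interval. Hence the value is constant there. By Lemma 4, the initial values of $P$ and $Q$ are $X_0$ and $0^n$.

*Step 3: the clauses are enforced.* Suppose $g_C\ge1$, and $g_z\ge1$ for every variable of $C$. Some chain is engaged at the vertex of $C$, and all its edges have $g_w\ge1$. Its last edge is not engaged at the preceding vertex, so the gate there forces the preceding edge to be engaged at that vertex. Continuing backward, the chain is not engaged at its tap. The key edge must then be engaged at the tap, so the literal is true and $C$ is satisfied.

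*Step 4: each lap plays one round.* Let $X=P\oplus Q$ at the start of lap 1. By (2), the following values are constant on its four legs, in order: $(P,Q)$, the left variables, $(\hat P,Q)$, and the right variables.

At $(-4,0)$, the left copies of $P$ and $Q$ agree with these registers, and the left copies obey (L). At $(-4,5)$, the registers $\hat P$ and $Q$ agree with their left copies, so $X'=\hat P\oplus Q$ is a 1-successor of $X$. At $(4,5)$ they agree with their right copies, which obey (R). At $(4,0)$ the registers $P$ and $Q$ agree with their right copies, and so $P\oplus Q=X'$.

Symmetrically, lap 2 replaces $X$ by a 2-successor. If $X\notin\mathcal S_m$, there is a $j$ for which no $j$-successor lies in $\mathcal S_{m-1}$. The Attacker reads $X$ from the state and flies that lap. After $r$ laps the word would lie outside $\mathcal S_0$, which is impossible. The final run has length $1+O(\eta)$, which gives the time bound. ∎

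**Theorem 1** (Complexity of Turret Defense). *The tolerance problem is EXPTIME-complete under polynomial-time reductions. For every fixed $\Lambda\ge1$, it remains EXPTIME-hard when*

1) *the assets are points of $\mathcal B$ and the Attacker starts in $\mathcal B$,*
2) *every Turret is at distance at least $\Lambda$ from $\mathcal B$, and*
3) *$|\omega_i-\pi|\le1/\Lambda$ for every $i$.*

*In particular, deciding whether the Attacker wins is EXPTIME-hard with unary data, and no polynomial-time algorithm does so.*

*Proof.* Fix $\delta$ small enough in terms of $\Lambda$, and let $K$ be the number of vertices. The construction takes polynomial time and satisfies 1)–3). If $X_0\in\mathcal S_\infty$, then (T) holds by Lemma 5. Otherwise (A) holds by Lemma 6. Hardness follows from Lemma 1, and membership is Lemma 7 in the Appendix. Finally, P $\ne$ EXPTIME by the time hierarchy theorem [11]. ∎

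Under 2) and 3), each Turret can turn more than $2\Lambda$ times as fast as the Attacker's bearing can change within $\mathcal B$. The theorem also bears on the game of degree: the Attacker can force its closest approach to the target to be zero in case (A), whereas the team can keep it at least $\epsilon$ in case (T).

**Theorem 2** (Turrets and a Mobile Defender). *Fix a rational $\mu>1$, and add one Defender of speed $\mu$ to games satisfying 1)–3) of Theorem 1. Deciding whether the Attacker wins is EXPTIME-hard with binary data. It is PSPACE-hard with unary data, even if the Defender starts at distance $3\mu+3$ from the origin and a winning Attacker needs at most three units of time.*

*Proof.* Lemma 5 is unaffected by an extra team member. Lemma 6 is unaffected if the Defender starts farther than $\mu(27r\eta+2)+2$ from the origin. For the first claim take $r=2^n$, so that this distance has polynomially many digits. For the second, use the second part of Lemma 1 and take $K\ge r$. Then $27r\eta\le1$. ∎

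In the team-winning games of Theorem 2, a Defender using continuous pure pursuit also ensures capture in finite time, while the Turrets keep the target safe. Thus the hardness does not depend on awarding endless play to the team.

**Theorem 3** (Winning Trajectories). *Fix $\Lambda\ge1$. Among games without Defenders satisfying 1)–3) of Theorem 1, the following occur:*

1) *For some $c>0$ and infinitely many $N$, there is a game with $N$ Turrets which the Attacker wins, but the team has a strategy against which every successful path crosses a fixed line at least $2^{cN}$ times.*
2) *There are games which the team wins, although every choice of constant, full-rate turning directions loses to a straight run.*

*Proof.* For 1), regard words as integers. For both $j$, let $X+1$ be the only $j$-successor of $X$ when $0<X<2^n-1$, and give $2^n-1$ no successor. Then $X_0=1$ lies in $\mathcal S_{2^n-2}$ but not in $\mathcal S_\infty$. The circuits have size linear in $n$, and so does the graph for fixed $\delta$. Lemmas 5 and 6 give the claim for the line $a=0$.

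For 2), take $X_0\in\mathcal S_\infty$, so that the team wins. Suppose instead that all directions are constant and some sentinel turns in direction $\sigma$. Let the Attacker run straight to the anchor of that sentinel's end $-\sigma$. This end's lead time at $A$ never decreases. All other ends have initial margin at most $-3\eta+O(\zeta)$ at this anchor, so their lead times at $A$ stay positive by the proof of Lemma 2. ∎

Consequently, taking the best of the $2^N$ constant turning directions, which is the direct extension of [4, Theorem 2], does not determine the winner when there are many assets.

## VI. CONCLUSION

The defense of many point assets by many Turrets against one Attacker was shown to be EXPTIME-hard in the obstacle-free plane, and its tolerance version EXPTIME-complete. This separates Turrets from faster mobile Defenders, for which the same question reduces to comparing distances. The separation needs no unproved complexity assumption and survives any fixed angular rate advantage.

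The results concern the worst case. The numbers of Turrets and assets grow together, the constants are large, and the tolerance is inverse polynomial in the size of the game. No hardness is claimed for a convex target, a bounded number of assets, or a fixed tolerance.

## APPENDIX

### A. An Exponential-Time Algorithm

The argument discretizes the game at a small cost in speed, as is done for escape games in [7].

**Lemma 7.** *The tolerance problem can be solved in exponential time.*

*Proof.* Let $W$ be the least integer bounding $1/\epsilon$, the turn rates, $\|A(0)\|$, and the norms of all target points. Set $\tau=\epsilon^2/100$ and $\kappa=\epsilon\tau/10$.

Define a finite game as follows. The Attacker occupies the lattice $A(0)+\kappa\mathbb Z^2$. Turret $i$ uses equally spaced angles on the circle which include $\theta_i(0)$, with spacing in $[\kappa/2,\kappa]$. In each round the Attacker first moves a distance of at most $\tau$. Each Turret then moves by at most a fixed number of spacings, which corresponds to an angle in $[\omega_i\tau,\omega_i\tau+2\kappa]$.

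Initially and after each round, the Attacker wins if it is within $\epsilon/2$ of the target. Failing this, the team wins if $\|A\|>9W$ or if some Turret's angular gap to the Attacker is small. Gaps up to $5\omega_i\tau$ count as small and gaps above $10\omega_i\tau$ do not. Any fixed numerical test may decide the rest. The team also wins endless play. This game has $W^{O(N)}$ positions and is solved by backward induction in exponential time.

Suppose the Attacker wins the finite game. In the continuous game it samples with period $\tau$, rounds the look angles down, and follows its winning moves. The rounded Turret moves are legal. A gap above $5\omega_i\tau$ cannot close within one period, since rounding and motion change it by at most $\kappa+\omega_i\tau+\tau$. The Attacker therefore reaches the enlarged target uncaptured, and (T) fails.

Suppose the team wins the finite game, and let the Attacker's maximum speed be $1-\epsilon$. The team samples with period $\tau+2\kappa$ and rounds $A$ to the nearest lattice point. The rounded moves are legal because $(1-\epsilon)(\tau+2\kappa)+2\kappa\le\tau$. Each reply is executed during the next period. Until the finite game ends, the Attacker stays farther than $\epsilon/2-2\tau$ from the target.

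Outside the target, Turret $i$ can close its gap at a rate of at least $\omega_i-1\ge\max\{\epsilon,\omega_i\epsilon/2\}$. If the finite game ends with a small gap, the true gap is at most $12\omega_i\tau$. Capture follows within time $24\tau/\epsilon<\epsilon/4$. If it ends with $\|A\|>9W$, any Turret captures within time $2\pi/\epsilon<7W$. In both cases capture precedes arrival at the target, so (A) fails. The finite game therefore distinguishes (A) from (T). ∎
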